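# The Price of Testing a Sequence of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts arrive with error rates drawn independently from an unknown distribution, and $t$ trials are available for finding a good one. Bergman and Rivest (1995) do as well as the best of $t/\ln^2 t$ experts, up to an additive correction $O(1/\sqrt{\ln t})$. We determine how small the factor dividing $t$ can be when the correction must have a finite sum over the budgets $t=2,4,8,\ldots$, for every distribution.

If each expert receives one batch of trials, the factor $\log^c t$ is attainable exactly when $c>2$. With at most $s\ge2$ batches per expert, the factor $(\log^{(s)}t)(\log^*t)^c$ is attainable exactly when $c>2$. With no limit on batches, the factor is 1 and the corrections sum to at most an absolute constant. Conversely, every correction sequence with a small enough sum is forced, beyond the first few budgets, by some distribution. The lower bounds hold even when the distribution is known.

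## 1 Introduction

Imagine that you and a rival are hiring forecasters from the same population. Your rival can read a candidate's error rate at a glance, and after meeting $n$ candidates hires one with expected error rate $b_n$. You must spend trials to learn anything. With $t$ trials, for how large an $n$ can you keep up?

Bergman and Rivest (1995) give the bound $b_{t/\ln^2t}+O(1/\sqrt{\ln t})$, and interpret $\ln^2t$ as the loss due to testing. Their bound for sequential tests is weaker, although sequential tests win in their experiments. This leaves two questions. What is the true loss, and how does it depend on the kind of test?

The additive correction needs care, because it can hide the factor. By telescoping, the differences $b_{t/\ln^2t}-b_t$ over the first $J$ doublings of $t$ sum to $O(\log J)$. At most budgets they are therefore far below $1/\sqrt{\ln t}$. We ask instead for a correction whose sum over all doublings is finite. This is the size of correction caused by changing the budget by a constant factor. Under this criterion the answer is as follows, for any $\eta>0$.

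| Batches of trials per expert | Impossible on some distribution | Attained on every distribution |
|---|---|---|
| one | $\log^2t$ | $\log^{2+\eta}t$ |
| at most $s$, for fixed $s\ge2$ | $(\log^{(s)}t)(\log^*t)^2$ | $(\log^{(s)}t)(\log^*t)^{2+\eta}$ |
| unlimited | | $1$ |

In the first two rows, a series test gives the exact boundary. The algorithms in the table test one expert at a time and do not know the distribution.

For a single budget the worst case is understood. One can select among $n$ experts with additive error $O(\sqrt{n/t})$, and no better in general (see Even-Dar, Mannor & Mansour 2006, Mannor & Tsitsiklis 2004, and Zhao, Stephens, Szepesvári & Jun 2023). Assadi and Wang (2020) study selection when few experts can be stored. Summing the worst-case bounds gives the factor $\log^{2+\eta}t$ with unlimited batches. We obtain that factor with one batch, and remove it with unlimited batches. Carpentier and Valko (2015) give rates for distributions with power-law tails. Gong and Sellke (2023) find a different factor $\log^2t$, in the exponent of the probability of missing a fixed target.

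The closest work on batches is by Agarwal, Agarwal, Assadi and Khanna (2017). They show that finding the best of $n$ coins with known gap $\Delta$ in $s$ rounds takes on the order of $n\Delta^{-2}\log^{(s)}n$ flips. Our iterated logarithm has the same origin, although our batches may depend on all earlier results for other experts. The further factor $(\log^*t)^2$ arises because one distribution must serve for all budgets. Jamieson, Haas and Recht (2016) separate adaptive from nonadaptive tests for populations of two kinds of coin.

Section 2 gives the definitions. Section 3 treats one batch and section 4 treats several. Section 5 shows that the worst-case error $O(\sqrt{n/t})$, previously a bound at each budget, bounds the *sum* over all doublings when $t/n$ is held fixed and experts may be retested. It also proves a matching lower bound.

## 2 Measuring the Loss from Testing

We regard expert $i$ as a coin $c_i$ that fails with probability $r_i$. The $r_i$ are independent, with distribution function $F$ on $[0,1]$. For real $n>0$, let $B_n$ satisfy $P(B_n>x)=(1-F(x))^n$, and put
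$$b_n=EB_n=\int_0^1(1-F(x))^n\,dx .$$

An algorithm is told its budget $t$ and may be randomized. It draws coins in order, flips each drawn coin at least once, and makes at most $t$ flips. It outputs a drawn coin, whose error rate we call $R_t$. Thus $ER_t\ge b_t$.

Flips come in *batches*. The algorithm chooses a coin and a number of flips, using everything seen so far, and then sees the outcomes. It is *$s$-stage* if no coin receives more than $s$ batches. It is *one-pass* if it never flips a coin after drawing the next one. Bergman and Rivest's **FindExpert** is one-pass, and it is two-stage because it flips accepted coins again.

We write $\log$ for the base 2 logarithm and $\log^{(s)}$ for its $s$-fold iterate. Let $T_0=1$, $T_{k+1}=2^{T_k}$, and $\log^*t=\min\{k:T_k\ge t\}$. Call $h:\{0,1,\ldots\}\to[1,\infty)$ *slow* if it is nondecreasing and $h(k+1)/h(k)\to1$. For slow $h$ we consider the factors
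$$g(t)=h(\log t),\qquad g(t)=(\log^{(s)}t)\,h(\log^*t),\qquad g(t)=1 .$$
Until section 5, budgets have the form $t=2^u$, and $n_u=t/g(t)$. For all $u$ from some $u_0$ on, we have $1\le n_u\le 2^u$ and $n_{u+1}\ge\sqrt2\,n_u$.

**Definition** The *total excess* of an algorithm on $F$, at factor $g$, is
$$\sum_{u\ge u_0}\bigl(ER_{2^u}-b_{n_u}\bigr)^+ .$$

Each term is at most 1, so we may take $u_0$ as large as we like, independently of $F$. The letter $C$ denotes constants depending at most on $h$ and $s$.

We use the inequalities of Hoeffding (1963). If $\hat r$ is the average of $m$ independent $[0,1]$ variables and $r=E\hat r$, then $Ee^{\lambda\sqrt m(\hat r-r)}\le e^{\lambda^2/8}$. Also, a deviation of at least $\eta$ in a given direction has probability at most $e^{-2m\eta^2}$.

The upper bounds in sections 3 and 4 treat each target error rate $x$ separately, and then apply the following lemma.

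**Lemma 1** *Let $Y_u$ take values in $[0,1]$, and let $K(x)\ge1$ and $\delta_u\ge0$. Suppose that whenever $F(x)>0$,*
$$P(Y_u>x+\delta_u)\le K(x)\,(n_uF(x))^{-1/4}+\delta_u .$$
*Then $\sum_u(EY_u-b_{n_u})^+\le2\sum_u\delta_u+C\int_0^1(1+\log K(x))\,dx$.*

**Proof.** Put $Z_u=n_uF(x)$. We have $EY_u\le\delta_u+\int_0^1P(Y_u>x+\delta_u)\,dx$ and $1-(1-F(x))^{n_u}\le Z_u$. Hence
$$EY_u-b_{n_u}\le2\delta_u+\int_{F(x)>0}\min\{Z_u,\,1,\,K(x)Z_u^{-1/4}\}\,dx .$$
Fix $x$ and sum the integrand over $u$. The terms with $Z_u\le1$ and those with $Z_u>K(x)^4$ are bounded by geometric series. At most $1+8\log K(x)$ terms remain. ∎

For the lower bounds, let $P_{i,r}$ be the law of a run in which $r_i$ is set to $r$, and define
$$w(r)=\sum_{i\le t}P_{i,r}(\text{the output is }c_i).$$
Then $w$ is the density of $R_t$ with respect to $F$. In particular, $w(y)\le1/q$ if $y$ is an atom of mass $q$. We also need a fact about series.

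**Lemma 2** *Let $0<a_k\le1$ and $\sum_{k\ge1}a_k=\infty$. There are integers $1=\ell_1\le\ell_2\le\cdots$ with $\ell_{k+1}\le\ell_k+1$ such that $\sum a_k2^{-\ell_k}<\infty$ and $\sum a_k\ell_k2^{-\ell_k}=\infty$.*

**Proof.** Cut the sequence into consecutive blocks, with the sum of block $\ell$ lying in $[2^\ell/\ell^2,\,2^\ell/\ell^2+1]$. Set $\ell_k=\ell$ on block $\ell$. ∎

## 3 Finding Good Experts with Fixed-Length Tests

For one-stage algorithms we prove:

**Theorem 1** *Let $h$ be slow and $g(t)=h(\log t)$.*

*(a) If $\sum_kh(k)^{-1/2}=\infty$, there is a distribution on which every one-stage algorithm has infinite total excess at factor $g$, even if it knows the distribution.*

*(b) If $\sum_kh(k)^{-1/2}<\infty$, a one-stage, one-pass algorithm (**SoftFindExpert**) has total excess at most $C$ at factor $g$ on every distribution, without knowing it.*

So $\log^2t$ is just out of reach. If we compare the two hired experts directly, the same obstacle appears on *every* continuous distribution.

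**Theorem 2** *Let $F$ be continuous, and let $h$ be slow with $\sum_kh(k)^{-1/2}=\infty$. For every one-stage algorithm, even one that knows $F$,*
$$\liminf_{u\to\infty}P\bigl(R_{2^u}\le B_{2^u/h(u)}\bigr)=0,$$
*where $B$ is independent of the run.*

In other words, along some sequence of budgets, a rival who glances at only $t/\log^2t$ candidates hires the better expert with probability tending to 1.

### 3.1 The Limits of a Fixed-Length Test

A one-stage algorithm cannot favor a coin sharply over a slightly worse one. Put $\theta(r)=\arcsin\sqrt r$. The next lemma applies the standard Hellinger distance calculation to all coins together.

**Lemma 3** *For a one-stage algorithm, $\bigl|\sqrt{w(r)}-\sqrt{w(r')}\bigr|\le\sqrt t\,|\theta(r)-\theta(r')|$.*

**Proof.** Let $\omega$ consist of the algorithm's random bits and the flip sequences of all coins other than $c_i$. Then $\omega$ determines the length $m_i$ of the batch of $c_i$, taken to be 0 if there is none. Its law does not involve $r_i$, and $\sum_iEm_i\le t$.

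Let $\pi_r(z)$ be the probability that a coin of rate $r$ produces $z\in\{0,1\}^{m_i}$. Then $\sqrt{w(r)}$ is the $L^2$ norm of
$$(i,\omega,z)\mapsto\mathbf 1\{\text{the output is }c_i\}\sqrt{\pi_r(z)},$$
where we sum over $i$ and $z$ and average over $\omega$. With $\alpha=\theta(r)-\theta(r')$,
$$\sum_z\Bigl(\sqrt{\pi_r(z)}-\sqrt{\pi_{r'}(z)}\Bigr)^2=2-2\cos^{m_i}\alpha\le m_i\alpha^2 .$$
The triangle inequality finishes the proof. ∎

**Proof of Theorem 1(a).** We build a staircase of error rates. The rival descends one step each time the budget doubles, and the algorithm falls further and further behind.

Apply Lemma 2 to $a_v=h(v)^{-1/2}$. Put $d_v=c\,2^{-\ell_v}a_v$, with $0<c\le1$ chosen so that $\sum d_v\le1/2$. This sequence is nonincreasing. Let $x_{u_0}=3/4$ and $x_{v+1}=x_v-d_v$. For $v\ge u_0$, give $x_v$ mass $\gamma/n_v$, where $\gamma$ normalizes the total.

For $v<u$ we have $P(B_{n_u}>x_{v+1})\le\exp(-\gamma2^{(u-v-1)/2})$. Hence
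$$\sum_u(b_{n_u}-x_u)^+\le\sum_u\sum_{v<u}d_v\exp\bigl(-\gamma2^{(u-v-1)/2}\bigr)<\infty .\tag{1}$$

Now fix $t=2^u$, and let $v=v(u)$ be the least $v\ge u_0$ with $v+\ell_v\ge u$. Then $\sqrt t\,d_v\le\sqrt{n_v}$. Since $\theta'\le2$ on $[1/4,3/4]$, Lemma 3 gives, for $j>v$,
$$\sqrt{w(x_j)}\le\sqrt{n_v/\gamma}+2(j-v)\sqrt{n_v}.$$
Thus $P(R_t=x_j)\le C(j-v)^22^{-(j-v)/2}$. As $x_v-x_j\le(j-v)d_v$, it follows that
$$ER_t\ge x_{v(u)}-Cd_{v(u)} .\tag{2}$$

Each $v>u_0$ equals $v(u)$ for at most two values of $u$, so $\sum_ud_{v(u)}<\infty$. On the other hand, $v(u)\le v<u$ holds exactly when $v<u\le v+\ell_v$. Therefore
$$\sum_u(x_{v(u)}-x_u)=\sum_{v\ge u_0}d_v\ell_v=\infty .$$
With (1) and (2), this makes the total excess infinite. ∎

**Proof of Theorem 2.** Fix $A>1$. Write $n=n_u$ and $k=n/A$, with $u$ so large that $k\ge1$. Since $F$ is continuous, $B_n$ has density $n(1-F)^{n-1}$ with respect to $F$, and likewise for $B_k$. So
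$$P(R_t\le B_n)=\int(1-F)^nw\,dF\le\frac{Ew(B_n)}n,\qquad Ew(B_k)\le k .$$
Couple the variables so that $B_n\le B_k$, and put $\epsilon_u=\|\theta(B_k)-\theta(B_n)\|_2$. Lemma 3 gives
$$\sqrt{P(R_t\le B_n)}\le A^{-1/2}+\sqrt{h(u)}\;\epsilon_u .$$
By Minkowski's integral inequality,
$$\epsilon_u\le\int_0^1\sqrt{P(B_n\le x<B_k)}\;d\theta(x)\le\int_0^1\min\bigl\{n_uF(x),\,e^{-n_uF(x)/A}\bigr\}^{1/2}d\theta(x).$$
Since $n_u$ grows geometrically, the sum of the last integrand over $u$ is bounded uniformly in $x$. Thus $\sum\epsilon_u<\infty$. Divergence of $\sum h(u)^{-1/2}$ now forces $\liminf\sqrt{h(u)}\,\epsilon_u=0$. Finally, let $A\to\infty$. ∎

### 3.2 An Algorithm That Reaches the Limit

The right test length is unknown, so we divide the budget among several lengths, as in Hyperband (Li et al. 2018). The difficulty is that the winners of the groups must be compared without another test, and their scores are biased by selection. We therefore choose winners by the exponential mechanism of McSherry and Talwar (2007). The use of randomized selection to limit bias is familiar from adaptive data analysis (Russo & Zou 2016).

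**Algorithm 1 SoftFindExpert**

Input: *the budget $t$.*

1. For $i=1,2,\ldots$, put $m_i=4^i\lceil g(t)\rceil$, $\sigma_i=m_i^{-1/2}$, and $N_i=\lfloor2^{-i}t/m_i\rfloor$.
2. For each $i$ with $N_i\ge1$:
   - Draw $N_i$ coins and flip each $m_i$ times.
   - Give a coin with failure fraction $\hat r$ the weight $e^{-\hat r/\sigma_i}$.
   - Nominate one of these coins, with probability proportional to its weight.
3. Output the nominee with the least $\hat r$.

**Proof of Theorem 1(b).** Put $a_j=h(j)^{-1/2}$ and $a=a_u$, so that $\sigma_i\le2^{-i}a$.

*The nominees' scores are accurate.* Consider one coin of group $i$. Condition on all error rates and on the other coins' flips. Let $\xi=(\hat r-r)/\sigma_i$, and let $\phi(\xi)$ be the probability that this coin is nominated. Since $|(\ln\phi)'|\le1$ and $E|\xi|\le1/2$,
$$E[|\xi|\phi(\xi)]\le\phi(0)Ee^{2|\xi|}\le2e^{1/2}\phi(0),\qquad E\phi(\xi)\ge\phi(0)Ee^{-|\xi|}\ge e^{-1/2}\phi(0).$$
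So $E[|\xi|\phi(\xi)]\le6E\phi(\xi)$. Averaging and summing over the group shows that its nominee has $E|\hat r-r|\le6\sigma_i$.

Let $Y_u$ be the least true error rate among the nominees. The output exceeds $Y_u$ by at most the sum of the nominees' absolute estimation errors. Hence
$$ER_t\le EY_u+6a_u .\tag{3}$$

*Few targets have many coins just above them.* For $j\ge0$, let $z_j$ be the least $y$ with $F(y)\ge2^{-j}$. Let $\mu$ be the finite measure that puts mass $a_j$ at each $z_j$, and define
$$M(x)=\max\Bigl\{1,\ \sup_{y>x}\frac{\mu((x,y])}{y-x}\Bigr\}.$$
By the Hardy–Littlewood maximal inequality (Rudin 1987, Theorem 7.4), the set $\{M>\lambda\}$ has length at most $6\mu(\mathbb R)/\lambda$ for $\lambda\ge1$. Thus $\int_0^1\log M\le C$.

Fix $x$ with $p=F(x)>0$, and put $Z=n_up$. Suppose that $Z^{1/4}\ge4M(x)$. Choose $i$ with $Z^{1/4}/2<2^i\le Z^{1/4}$, and write $N=N_i$ and $\sigma=\sigma_i$. Then
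$$Np\ge Z^{1/4}/4,\qquad M(x)/a\le1/(2\sigma).$$

For $y>x$, at least $\log(F(y)/p)-1$ indices $j$ satisfy $p<2^{-j}\le F(y)$. Each has $z_j\in(x,y]$. Each also has $j\le u$, because $tp\ge1$, and hence $a_j\ge a$. Therefore $a(\log(F(y)/p)-1)\le M(x)(y-x)$, which gives
$$F(y)\le2p\,e^{(y-x)/(2\sigma)} .\tag{4}$$

*This group nominates a good coin.* Multiply its weights by $e^{x/\sigma}$. By (4), the expected total weight of its coins with $r>x+a$ is at most
$$Ne^{1/8}\int_{x+a}^\infty\sigma^{-1}e^{-(y-x)/\sigma}F(y)\,dy\le5Np\,e^{-2^{i-1}} .$$
A fresh coin has $r\le x$ and $\xi\le1$ with probability at least $p/2$, and then has weight at least $1/e$. By Chebyshev's inequality there are at least $Np/4$ such coins, except with probability $8/(Np)$. Consequently
$$P(Y_u>x+a)\le\frac8{Np}+20e\cdot e^{-2^{i-1}}\le CZ^{-1/4}.$$

If instead $Z^{1/4}<4M(x)$, the bound $4M(x)Z^{-1/4}$ holds trivially. So Lemma 1 applies with $K=CM$ and $\delta_u=a_u$. Together with (3), it proves the theorem. ∎

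## 4 Faster Tests for Experts

A second batch lets an algorithm dismiss most coins cheaply and save its long tests for the others. The next two theorems measure the gain.

**Theorem 3** *Fix $s\ge2$. Let $h$ be slow and $g(t)=(\log^{(s)}t)\,h(\log^*t)$.*

*(a) If $\sum_kh(k)^{-1/2}=\infty$, there is a distribution on which every $s$-stage algorithm has infinite total excess at factor $g$, even if it knows the distribution and returns to earlier coins.*

*(b) If $\sum_kh(k)^{-1/2}<\infty$, an $s$-stage, one-pass algorithm has total excess at most $C$ at factor $g$ on every distribution, without knowing it.*

**Theorem 4** *There are an absolute constant $C$ and a one-pass algorithm that does not know the distribution, such that on every distribution*
$$\sum_{u\ge0}\bigl(ER_{2^u}-b_{2^u}\bigr)\le C .$$
*The algorithm uses $O(\log\log t)$ batches per coin.*

Theorem 4 compares $t$ coin flips with $t$ exact readings of error rates. It implies that the readings win by more than $\epsilon$ at no more than $C/\epsilon$ of the budgets $2^u$.

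### 4.1 The Limits of an $s$-Stage Test

We first bound the chance of finding a rare coin among slightly worse ones. The argument is a single-coin counterpart of the lower bound of Agarwal et al. (2017).

**Lemma 4** *Let $1/4\le x<y\le3/4$ and $\Delta=y-x$. Suppose that $y$ is an atom of $F$ with mass at least $q$. For $s\ge2$ and $t$ large in terms of $s$, every $s$-stage algorithm satisfies*
$$w(x)\le Ct\left(\frac{\Delta^2}{\log^{(s)}t}+\frac1{\sqrt q\,(\log^{(s-1)}t)^{1/4}}\right).$$

**Proof.** Put $A_{s+1}=t$, and for $1\le j\le s$ put $A_j=\ln A_{j+1}$. Give batch $j$ the cap $D_j=A_j/(12s\Delta^2)$, which is at least $A_j/(3s)$.

For $j\le s$, let $E_{i,j}$ be the event that batch $j$ is the first batch of $c_i$ to exceed its cap. Let $E_{i,s+1}$ be the event that none does and $c_i$ is output. Put $w_j(r)=\sum_iP_{i,r}(E_{i,j})$, so that $w(x)\le\sum_{j=1}^{s+1}w_j(x)$.

The length of a coin's first batch is independent of its rate. The budget therefore gives $w_1(x)\le t/D_1$, which is the first term of the bound.

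For $2\le j\le s$, the budget gives $qD_jw_j(y)\le t$. Also $w_{s+1}(y)\le1/q$. In both cases,
$$w_j(y)\le3st/(qA_j).$$

For $j\ge2$, the event $E_{i,j}$ is determined by the random bits, the other coins' flips, and the first $\lfloor sD_{j-1}\rfloor$ flips of $c_i$. Under rate $y$, the likelihood ratio of $x$ to $y$ for one flip has second moment $1+\Delta^2/(y(1-y))\le e^{6\Delta^2}$. By the Cauchy–Schwarz inequality,
$$P_{i,x}(E_{i,j})\le e^{3\Delta^2sD_{j-1}}\sqrt{P_{i,y}(E_{i,j})}=A_j^{1/4}\sqrt{P_{i,y}(E_{i,j})}.$$
Summing over $i\le t$ gives
$$w_j(x)\le A_j^{1/4}\sqrt{t\,w_j(y)}\le t\sqrt{3s/q}\;A_j^{-1/4}.$$
Since $A_j\ge A_2=\ln^{(s-1)}t$, these give the second term. ∎

**Proof of Theorem 3(a).** We use a staircase whose masses decrease like a tower. Apply Lemma 2 to $a_k=h(k+s+1)^{-1/2}$. Put $d_k=c\,2^{-\ell_k}a_k$, with $0<c\le1$ and $\sum d_k\le1/2$. Let $x_1=3/4$ and $x_{k+1}=x_k-d_k$. Give $x_k$ mass $1/T_k$ for $k\ge2$. Give $x_1$ the remaining mass, which exceeds $1/T_1$.

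Call $k$ *useful* if $d_{k-1}\ge k^{-3}$. Since $\ell_k\le k$, the other indices contribute a finite amount to $\sum\ell_{k-1}d_{k-1}$. The sum over useful $k$ thus diverges.

Fix a large useful $k$, and note that $h(k+1)\le k^6$. Write
$$d=d_{k-1},\qquad\ell=\ell_{k-s},\qquad G=T_{k-s}\,h(k+1).$$
For a small constant $\kappa\in(0,1)$, consider the powers of two $t$ with
$$4GT_k\le t\le\kappa4^\ell GT_k .$$
There are at least $2\ell-C$ of them, and they lie in $(T_k,T_k^2]$. On that interval $G\le g(t)\le2G$, so $n=t/g(t)\ge2T_k$. Hence
$$b_n\le x_k+e^{-2}d+e^{-2T_k/T_{k-1}}\le x_k+d/4+o(k^{-3}).\tag{5}$$

Apply Lemma 4 with $x=x_k$, $y=x_{k-s}$, and $q=1/T_{k-s}$. Here $\Delta\le sd_{k-s}\le s2^{-\ell}h(k+1)^{-1/2}$, so
$$P(R_t=x_k)=\frac{w(x_k)}{T_k}\le C\kappa\Bigl(s^2+4^kk^6\,T_{k-s}^{3/2}\,2^{-T_{k-s}/4}\Bigr).$$
This is at most $1/4$ if $\kappa$ is small and $k$ is large. The probability of even drawing a coin below $x_k$ is at most $2T_k^2/T_{k+1}=o(k^{-3})$. Therefore
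$$ER_t\ge x_{k-1}-d/4-o(k^{-3}).$$
With (5), this gives $ER_t-b_n\ge d/4$ for large useful $k$.

The budgets belonging to different $k$ are distinct, and $\ell\ge\ell_{k-1}-s$. The total excess is thus at least the sum of $(2\ell_{k-1}-C)d_{k-1}/4$ over large useful $k$, which is infinite. ∎

### 4.2 Finding a Good Expert by Screening

One algorithm, with two settings of its parameters, proves Theorems 3(b) and 4. Like **FindExpert**, it sets its thresholds a little below the estimated error rates of earlier good coins.

Let $t=2^u$, $L=u^5$, and $\delta=u^{-2}$. A *long test* is a fresh batch of $L$ flips. A coin earns a long test by passing $J$ screens. Screen $j$ has a confidence parameter $A_j$, a margin $\epsilon_j$, and a *checkpoint* $k_j$ from a set $\mathcal K$ that does not depend on $t$.

**Setting for Theorem 4.** Take $\mathcal K=\{4^j:j\ge1\}$ and $J=\lceil\log L\rceil$. Let $A_j=j$, $\epsilon_j=\sqrt{j2^{-j}}$, and $k_j=4^j$.

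**Setting for Theorem 3(b).** Take $\mathcal K=\{T_l,\,T_l^{11}:l\ge1\}$ and $J=s-1$. Let $A_s=L$, $A_j=\ln A_{j+1}$, and $\epsilon_j=h(\log^*t)^{-1/2}$. Let every $k_j$ be the least member of $\mathcal K$ that is at least $L^2$.

In both settings $N=k_J$ is at most $\sqrt t$ for large $t$. To check this in the second, let $T$ be the largest $T_l$ below $u^{10}$. If $T\le u/2$, then $2^T\in[u^{10},\sqrt t]$. Otherwise $T^{11}\in[u^{10},u^{110}]$.

**Algorithm 2 ScreenExpert**

Input: *the budget $t=2^u$.*

1. Draw $N$ pilot coins and give each a long test. Let $\hat y_k$ be the least estimate among the first $k$.
2. For $i=1,\ldots,u$, run a phase with an allowance of $2^{-i-1}t$ flips. Put $\eta_j=2^{-i}\epsilon_j$ and $m_j=\lceil A_j/\eta_j^2\rceil$. Repeat the following until the next batch would exceed the allowance:
   - Draw a coin.
   - For $j=1,\ldots,J$, flip it $m_j$ times. Discard it at once if the failure fraction in this batch exceeds $\hat y_{k_j}-\delta-\eta_j$.
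   - If it passes every screen, give it a long test.
3. Output the coin with the least long-test estimate.

For large $t$ the pilot costs at most $t/2$ flips, so the budget is respected. No coin receives more than $J+1$ batches.

**Description of the proof.** The screens can block coins that are just below a checkpoint value. These values can be taken to be the same at every budget. A target $x$ near one of them is reached late, but the number of doublings by which it is late has a bounded integral over $x$.

**Proof of Theorems 3(b) and 4.** Each term of the total excess concerns one budget, so we may couple the runs as we please. Take the pilot rates for all budgets from one infinite sequence. Let $y_k$ be the least of its first $k$ terms, and let $f_k$ be the mass of $F$ strictly below $y_k$. By symmetry $Ef_k\le1/(k+1)$. Hence
$$W=1+\sum_{k\in\mathcal K}\sqrt k\,f_k$$
has $EW\le C$. Condition on the pilot rates from now on.

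*The phase that serves a target.* Give each checkpoint $k$ a radius $\rho_k$. In the first setting, $4^j$ has radius $\sqrt{j2^{-j}}$. In the second, $T_l$ and $T_l^{11}$ have radius $h(l)^{-1/2}$. In both, $\sum\rho_k\le C$ and $\epsilon_j\le\rho_{k_j}$.

Let $I(x)$ be the least $i\ge1$ such that $|x-y_k|\ge4\cdot2^{-i}\rho_k$ for all $k\in\mathcal K$. The set $\{I>i\}$ has length at most $8\cdot2^{-i}\sum\rho_k$. Therefore
$$\int_0^1I(x)\,dx\le C.\tag{6}$$

Except with probability $2te^{-2u}\le\delta$, every long test is accurate to within $\delta$. In that case $R_t\le r+2\delta$ for every coin of rate $r$ that took a long test. In particular, $R_t\le x+6\delta$ whenever $x\ge y_N-4\delta$.

It remains to treat $x<y_N-4\delta$ with $p=F(x)>0$. Consider phase $i=I(x)$, assuming for now that $i\le u$. Condition also on the pilot estimates, and suppose they are accurate. Then $y_{k_j}-x\ge\max(4\delta,4\eta_j)$, so the threshold of screen $j$ lies in
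$$[\,x+\eta_j,\ y_{k_j}-\eta_j\,].$$
A coin with $r\le x$ thus fails screen $j$ with probability at most $e^{-2A_j}$. A coin with $r\ge y_{k_j}$ passes it with probability at most $e^{-2A_j}$. For large $t$ we have $\sum_je^{-2A_j}\le1/2$. So with probability at least $p/2$, a fresh coin has $r\le x$ and earns a long test.

*The cost of one coin.* Write $m_{J+1}=L$. The expected number of flips spent on a fresh coin is at most
$$m_1+\sum_{j=1}^Jm_{j+1}\bigl(f_{k_j}+e^{-2A_j}\bigr)\le C4^iW\,g(t).\tag{7}$$
In the first setting, (7) holds with $g=1$ because $m_j\le4^i2^j$ and $\sqrt{k_j}=2^j$. In the second, it follows from
$$m_j\le2\cdot4^iA_j\,h(\log^*t),\qquad A_1\le C\log^{(s)}t,\qquad A_{j+1}e^{-2A_j}\le1,\qquad A_{j+1}f_N\le W .$$

*The chance of success.* Suppose the phase ran without limit. By (7) and Wald's identity, it would complete a long test of a coin with $r\le x$ within $C4^iWg(t)/p$ flips in expectation. By Markov's inequality, the allowance runs out first with probability at most $C8^iW/(n_up)$. If $i>u$, this bound exceeds 1 and holds trivially.

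Since $\min(1,K/Z)\le KZ^{-1/4}$ for $K\ge1$, Lemma 1 applies conditionally, with $\delta_u=6u^{-2}$ and $K(x)=C8^{I(x)}W$. By (6), the conditional total excess is at most $C(1+\log W)$. Average over the pilot rates, using convexity of the positive part and $EW\le C$. ∎

## 5 Comparison of Testing and Exact Knowledge

We now ask which sequences of corrections can occur. Allow $3m$ flips for each exact reading made by the rival, and allow coins to be retested.

**Theorem 5** *Let $m\ge1$ be an integer, and put $t_u=3m2^u$.*

*(a) There is an algorithm, which retests coins but does not know the distribution, such that on every distribution*
$$\sum_{u\ge0}\bigl(ER_{t_u}-b_{2^u}\bigr)^+\le25/\sqrt m .$$

*(b) Let $\delta_6,\delta_7,\ldots\ge0$ have sum at most $1/(144\sqrt m)$. There is a distribution on which every algorithm, even one that knows it, has $ER_{t_u}\ge b_{2^u}+\delta_u$ for every $u\ge6$.*

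A distribution can therefore impose a total correction of order $1/\sqrt m$, divided among the budgets in any way, and it can impose no more. Part (b) with $m=1$ also shows that summability in Theorem 4 cannot be strengthened.

The algorithm is a knockout tournament with longer matches in later rounds, as in Falahatgar, Orlitsky, Pichapati and Suresh (2017). The bound on the sum over tournament sizes is the new part.

**Proof of (a).** Draw $2^u$ coins. In round $j=0,\ldots,u-1$, pair the survivors and flip each $m_j=m2^{\lfloor j/2\rfloor}$ fresh times. In each pair keep the coin with fewer failures, breaking ties at random. This uses at most $2^u\sum_j2^{-j}m_j=t_u$ flips.

Let $X_j$ and $X_j'$ be the rates of the winners of two independent tournaments of size $2^j$. Fix $x$ with $F(x)>0$, and put $q_j=P(X_j>x)$. Then
$$q_{j+1}=q_j^2+\epsilon_j,\qquad\epsilon_j=2P(X_j\le x<X_j',\ X_j'\text{ wins}).$$
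The worse coin wins a match with probability at most $1/2$, so $q_{j+1}\le q_j<1$. By Hoeffding's inequality,
$$\epsilon_j\le2(1-q_j)H_j(x),\qquad H_j(x)=E\bigl[e^{-m_j(X_j'-x)^2};\ X_j'>x\bigr].$$

Let $\Psi(q)=\sum_{l\ge0}q^{2^l}$. For $l\ge1$ we have $2^lq^{2^l-1}\le2\sum_{k=2^{l-1}}^{2^l-1}q^k$, so $\Psi'(q)\le2/(1-q)$. Hence
$$\Psi(q_{j+1})-\Psi(q_j^2)\le4H_j(x).$$
Using $\Psi(q)=q+\Psi(q^2)$, the left sides for $j<J$ sum to
$$\sum_{j<J}\bigl(q_j-q_0^{2^j}\bigr)+\Psi(q_J)-\Psi\bigl(q_0^{2^J}\bigr).$$
Since $q_j\ge q_0^{2^j}$ for all $j$, we conclude that $\sum_j(q_j-q_0^{2^j})\le4\sum_jH_j(x)$. This is trivial when $F(x)=0$. Integrating over $x$ gives
$$\sum_j(EX_j-b_{2^j})\le2\sqrt\pi\sum_jm_j^{-1/2}<25/\sqrt m ,$$
and every term on the left is nonnegative. ∎

**Proof of (b).** If all $\delta_u$ vanish, take a point mass. Otherwise, for $v\ge1$ put $d_v=2\sum_u\delta_u2^{-|u-v|}$. Then
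$$d_u\ge2\delta_u,\qquad d_v\le2^{|u-v|}d_u,\qquad\Delta:=\sum_vd_v\le\frac1{24\sqrt m}.$$
Let $x_0=1/2$ and $x_v=x_{v-1}-d_v$. Give $x_v$ mass $2^{-v-1}$, so that $F(x_v)=2^{-v}$.

Fix $u\ge6$, and write $n=2^u$ and $t=t_u$. Let $r\in[1/2-\Delta,1/2]$. The Kullback–Leibler divergence of a fair flip from a flip of rate $r$ is at most $3\Delta^2$. The rate $1/2$ has mass $1/2$, so the expected numbers of flips of $c_i$ under $P_{i,1/2}$ sum to at most $2t$. By the chain rule,
$$\sum_i\mathrm{KL}(P_{i,1/2}\,\|\,P_{i,r})\le6t\Delta^2 .$$
For any event $E$ we have $(\sqrt{P(E)}-\sqrt{Q(E)})^2\le\mathrm{KL}(P\|Q)$. Since $w(1/2)\le2$, the triangle inequality gives $\sqrt{w(r)}\le\sqrt2+\sqrt{6t}\,\Delta$. Therefore
$$w(r)\le4+12t\Delta^2\le n/8 .$$

With $z_v=2^{u-v}$, it follows that
$$ER_t-b_n=\sum_{v\ge1}d_v\bigl[P(R_t>x_v)-(1-2^{-v})^n\bigr]\ge\sum_{v\ge1}d_v\bigl[(1-z_v/8)^+-e^{-z_v}\bigr].$$
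The last bracket is nonnegative for $z_v\le4$, and it exceeds $0.507$ for $v=u$. The terms with $z_v\ge8$ subtract at most $d_u\sum_{l\ge3}2^le^{-2^l}<0.003\,d_u$. Hence $ER_t-b_n\ge d_u/2\ge\delta_u$. ∎

## 6 Conclusions

When corrections must be summable over doubling budgets, the price of testing depends on how often a test may pause to look at its results. With one batch per expert the critical factor is $\log^2t$. With $s\ge2$ batches it is $(\log^{(s)}t)(\log^*t)^2$, and sequential tests remove it. This proves an advantage for sequential tests of the kind that Bergman and Rivest saw in experiments. It is a separation between classes of tests, and does not compare their two particular algorithms.

Two questions remain. We do not know whether a one-pass algorithm can achieve the total $O(1/\sqrt m)$ of Theorem 5(a). We also do not know the least constant in Theorem 4, which measures the total advantage of exact knowledge over testing.

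## References

Agarwal, A., Agarwal, S., Assadi, S. & Khanna, S. (2017), Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons, *in* 'Conference on Learning Theory'.

Assadi, S. & Wang, C. (2020), Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits, *in* 'Symposium on Theory of Computing'.

Bergman, R. & Rivest, R. L. (1995), Picking the best expert from a sequence, *in* 'Fifth International Workshop on Artificial Intelligence and Statistics', pp. 42–48.

Carpentier, A. & Valko, M. (2015), Simple regret for infinitely many armed bandits, *in* 'International Conference on Machine Learning'.

Even-Dar, E., Mannor, S. & Mansour, Y. (2006), 'Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems', *Journal of Machine Learning Research* **7**, 1079–1105.

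Falahatgar, M., Orlitsky, A., Pichapati, V. & Suresh, A. T. (2017), Maximum selection and ranking under noisy comparisons, *in* 'International Conference on Machine Learning'.

Gong, X.-Y. & Sellke, M. (2023), Asymptotically optimal pure exploration for infinite-armed bandits, arXiv:2306.01995.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association* **58**, 13–30.

Jamieson, K., Haas, D. & Recht, B. (2016), The power of adaptivity in identifying statistical alternatives, *in* 'Advances in Neural Information Processing Systems', pp. 775–783.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A. & Talwalkar, A. (2018), 'Hyperband: a novel bandit-based approach to hyperparameter optimization', *Journal of Machine Learning Research* **18**.

Mannor, S. & Tsitsiklis, J. N. (2004), 'The sample complexity of exploration in the multi-armed bandit problem', *Journal of Machine Learning Research* **5**, 623–648.

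McSherry, F. & Talwar, K. (2007), Mechanism design via differential privacy, *in* 'Symposium on Foundations of Computer Science'.

Rudin, W. (1987), *Real and Complex Analysis*, third edn, McGraw-Hill, New York.

Russo, D. & Zou, J. (2016), Controlling bias in adaptive data analysis using information theory, *in* 'International Conference on Artificial Intelligence and Statistics'.

Zhao, Y., Stephens, C. J., Szepesvári, C. & Jun, K.-S. (2023), Revisiting simple regret: fast rates for returning a good arm, *in* 'International Conference on Machine Learning'.
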